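# On the Monotonic Evolution of Monotone Conjunctions: The Price of Leaving Binomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diochnos [2] showed that local search guided by correlation evolves monotone conjunctions under binomial distributions. We determine how far a known product distribution can be from binomial if hypotheses must remain monotone conjunctions and performance, from any initial hypothesis, must not fall. Let $\varepsilon$ be the error parameter, let the $n$ marginals differ by at most $\gamma$, and put $r=\log(\gamma/\varepsilon)$.

For $n\ge 1/\varepsilon$ and large $r$, we construct such a distribution on which every algorithm of this kind needs resources $2^{\Omega(r^2/\log r)}$. The bound is unconditional and allows arbitrary neighborhoods, tolerances and auxiliary memory. For $\varepsilon=1/n$ it is $n^{\Omega(\log n/\log\log n)}$, already with all marginals within $n^{-0.99}$ of $1/2$. The exponent has the right order. If the marginals are bounded away from $0$ and $1$, a nonuniform algorithm tailored to the distribution succeeds with resources $\mathrm{poly}(n/\varepsilon)\,2^{O(r^2/\log r)}$.

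**Keywords:** evolvability, monotonic evolution, lower bounds, local search, product distributions, Boolean loss, subset sums

## 1 Introduction

In Valiant's theory of *evolvability* [14], a hypothesis improves through random mutation and selection. Selection sees only empirical estimates of the correlation with an unknown target. The first positive result of the theory was the swapping algorithm for monotone conjunctions under the uniform distribution. This algorithm has two attractive features. Its hypotheses are themselves monotone conjunctions, and on hypotheses of bounded size it never has to give up performance in order to make progress. The second feature, *monotonicity*, was formalized by Feldman [6] and established for this algorithm by Kanade, Valiant and Vaughan [11].

Diochnos and Turán [4] simplified the analysis of the algorithm. They also found that under product distributions it can meet local optima, which they avoided by changing the fitness function to covariance. Keeping correlation, Diochnos extended the algorithm to binomial distributions [2] and later analyzed a (1+1) mutation mechanism for some of them [3]. More is known when other hypotheses are allowed. Conjunctions are then evolvable under every fixed distribution [5], even with an arbitrarily small prescribed loss of performance [11]. With real-valued hypotheses and quadratic loss, they evolve monotonically under all distributions [8].

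On the negative side, Feldman [7] proved that conjunctions are not evolvable distribution-independently with Boolean loss. There the distribution is unknown and depends on the target. Under a fixed distribution, statistical query bounds exclude parities [14] and monotone DNF [9]. No such bound can apply to conjunctions, which are easy to learn from statistical queries. The local optima of [4] concern one particular neighborhood. Thus these results leave open whether a better neighborhood or hypothesis class would carry [2] to product distributions with both features intact.

In this paper we show that none does, and we find the point at which polynomial resources cease to suffice. Suppose that the marginals lie within $\gamma$ of a constant $p\in(0,1)$ and stay bounded away from $0$ and $1$. For $n\ge1/\varepsilon$, the worst-case cost of monotonic evolution with monotone conjunctions as hypotheses is

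$$2^{\Theta(r^2/\log r)},\qquad r=\log(\gamma/\varepsilon),$$

up to factors polynomial in $n/\varepsilon$ (Theorems 2 and 3). In both bounds the algorithm may depend arbitrarily on the distribution. For $\varepsilon=1/n$, polynomial resources therefore suffice exactly up to

$$\gamma=\frac1n\cdot 2^{O(\sqrt{\log n\log\log n})}.$$

The lower bound also covers the small losses that neutral mutations may cause when the algorithm of [2] runs on hypotheses of bounded size.

Both bounds come from one observation. Under a binomial distribution, a swap preserves the probability that the hypothesis is satisfied, and this exposes the faint benefit of a target variable. With unequal marginals, that probability has to be restored by exchanging other variables, which is a subset sum problem. We construct marginals for which restoration requires hypotheses with $\Omega(r^2/\log r)$ variables. Such hypotheses are satisfied too rarely for selection to compare them. Conversely, we prove a theorem on subset sums showing that this construction is essentially the worst possible.

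Sections 2 and 3 contain definitions and preliminaries. Section 4 builds the hard distribution, and Section 5 shows that evolution stagnates on it. Section 6 proves the theorem on subset sums, and Section 7 turns it into an algorithm. Section 8 collects the complexity bounds, and Section 9 discusses their scope.

## 2 Definition of Evolvability

Boolean functions take values in $\{-1,1\}$. The *performance* of a hypothesis $h$ for a target $c$ under a distribution $\mathcal D_n$ on $\{0,1\}^n$ is

$$\mathrm{Perf}(h)=\mathbb E[h(x)c(x)]=1-2\,\mathrm{err}(h),\qquad \mathrm{err}(h)=\Pr[h(x)\ne c(x)].$$

We use Valiant's selection rule and place no computational restriction on the mutator.

**Definition 1 (Conjunctive Algorithm; after [14]).** A *conjunctive algorithm* consists of a set of representations, each computing a monotone conjunction, and a randomized mutator. One generation from a representation $\rho$ proceeds as follows.

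1. Using $\rho$ and coin tosses, the mutator chooses a neighborhood $N\ni\rho$, positive weights on $N$, a tolerance $t\ge0$ and a sample size.
2. The empirical performance $\nu(\rho')$ of each $\rho'\in N$ is computed on fresh examples. The members of $N$ may share one sample or use independent samples.
3. Let $\mathrm{Bene}=\{\rho':\nu(\rho')>\nu(\rho)+t\}$ and $\mathrm{Neut}=\{\rho':|\nu(\rho')-\nu(\rho)|\le t\}$. The survivor is drawn, in proportion to the weights, from Bene if it is nonempty and from Neut otherwise.

The algorithm uses *resources* $T$ if the number of generations, every neighborhood size and every sample size are at most $T$.

All components may depend on $n$, $\varepsilon$ and $\mathcal D_n$. Many representations may compute the same conjunction, so auxiliary memory is unlimited. We write $\mathcal H$ for the set of conjunctions that are represented, and $h_0,h_1,\dots$ for the conjunctions in a run.

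**Definition 2 (Monotonic Evolution; after [6, 11]).** An algorithm *evolves monotone conjunctions monotonically*, with error $\varepsilon$ and confidence $1-\delta$, if the following holds for every target and every initial representation. With probability at least $1-\delta$, the final performance is at least $1-\varepsilon$ and $\mathrm{Perf}(h_i)\ge\mathrm{Perf}(h_0)$ for all $i$.

Our lower bound needs less than monotonicity. Let $P_{\min}$ be the smallest probability with which a member of $\mathcal H$ is satisfied.

**Definition 3 (Conservative Run).** A run is *$\lambda$-conservative* if for all $i\ge1$,

$$\mathrm{Perf}(h_i)\ge\min\{\mathrm{Perf}(h_0),\mathrm{Perf}(h_{i-1})\}-\lambda\varepsilon P_{\min}.$$

A monotonic run is $0$-conservative.

## 3 Preliminaries

Logarithms are in base 2 unless indicated otherwise. We identify a monotone conjunction with the set of its variables, a subset of $[n]$. Variables of the target are *good* and the others are *bad*.

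A product distribution has marginals $p_i=\Pr[x_i=1]$, and its *spread* is $\max_i p_i-\min_i p_i$. The binomial distributions are those of spread $0$. The *mass* of $h$ is $P(h)=\prod_{i\in h}p_i$. Put

$$U(h)=P(c\setminus h),\qquad \Lambda(h)=P(h)-2P(h\cup c)=P(h)\bigl(1-2U(h)\bigr).$$

Then

$$\mathrm{err}(h)=P(c)+\Lambda(h), \tag{1}$$

so evolution seeks to decrease $\Lambda$. Given integers $a_i$ attached to the variables, we write $a(h)=\sum_{i\in h}a_i$.

### 3.1 Swaps

The algorithm of [2] adds, removes or swaps one variable at a time. Consider its version for hypotheses of size at most $q=\lceil\log_{1/p}(3/\varepsilon)\rceil$, under the binomial distribution with parameter $p$. Its tolerance and estimation error are both at most $2p^{2q-1}$. A generation with accurate estimates therefore loses at most $6p^{2q-1}\le(2/p)\varepsilon p^q$, and such runs are $(2/p)$-conservative.

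The next lemma says how closely a mutation should preserve mass in order to profit from a good variable.

**Lemma 1 (Balanced Mutation).** *Let $0<\alpha<1$. If $U(h)\le(1-\alpha)U(h')$ and $|\ln(P(h')/P(h))|\le\alpha U(h')/2$, then $\Lambda(h)-\Lambda(h')\ge\alpha P(h)U(h')$.*

*Proof.* We have

$$\Lambda(h)-\Lambda(h')=2P(h)\bigl(U(h')-U(h)\bigr)+\bigl(P(h)-P(h')\bigr)\bigl(1-2U(h')\bigr).$$

The first term is at least $2\alpha P(h)U(h')$. Since $|e^\theta-1|\le2|\theta|$ for $|\theta|\le1/2$, the second has absolute value at most $\alpha P(h)U(h')$. ∎

## 4 Foundations for the Lower Bound

Fix $p\in(0,1)$. Let $0<\varepsilon<\gamma\le1$, $r=\log(\gamma/\varepsilon)$ and $n\ge1/\varepsilon$, so that $2^r\le1/\varepsilon\le n$. In this section and the next, $r$ is sufficiently large in terms of $p$, and implied constants depend only on $p$.

### 4.1 The Distribution

Set

$$f=\Bigl\lfloor\frac{r}{8\log(1/p)}\Bigr\rfloor,\qquad \beta=f^5,\qquad m=\Bigl\lfloor\frac{r}{12\log\beta}\Bigr\rfloor,$$

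$$k=\Bigl\lfloor\log_{1/p}\frac1{4\varepsilon}\Bigr\rfloor-f,\qquad \eta=4p^{k-f}.$$

Then $1\le m\le f<k=O(\log(1/\varepsilon))$ and $fm=\Theta(r^2/\log r)$. Moreover,

$$p\,2^{r/8}\le p^{-f}\le2^{r/8},\qquad 4\varepsilon\le p^{k+f}<4\varepsilon/p,\qquad \beta^{3m}\le2^{r/4}.$$

It follows that

$$\eta\beta^{3m}\le(16/p)\,\varepsilon\,2^{r/2}=(16/p)\sqrt{\varepsilon\gamma}. \tag{2}$$

Partition the variables as evenly as possible into *cells* $V_{j,u}$, where $0\le j<m$ and $0\le u\le f$. The cells with the same $j$ form *block* $j$, and the variables of $V_{j,u}$ have *label* $u$. For $i\in V_{j,u}$ define

$$a_i=\beta^{3j}(1+u\beta+u^2\beta^2),\qquad p_i=p(1-\eta)^{a_i}. \tag{3}$$

Let $\mathcal D_n^*$ be the product distribution with these marginals. Writing points in convex position as digits, in a base large enough to prevent carries, is an idea of Behrend [1].

Every $a_i$ is less than $\beta^{3m}$, and the right side of (2) is at most $\gamma$. Hence all marginals lie in $[p-\gamma,p]$.

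For a set $h$ and a block $j$, consider the three sums $\sum 1$, $\sum u$ and $\sum u^2$ over the labels of the variables of $h$ in that block. We call them the *moments* of $h$ in block $j$. If $|h|\le fm$, every moment is at most $f^4<\beta$. The moments are then the base-$\beta$ digits of $a(h)$, and in particular $a(h)<\beta^{3m}$.

Let $\sigma=\max\{\sqrt p,1/2\}$. By (2), $(k+f)\eta\beta^{3m}=O(\sqrt\varepsilon\log(1/\varepsilon))$, which is at most $1-\sigma$. Thus $1-\eta\ge\sigma$, and

$$\sigma p^{|h|}\le P(h)\le p^{|h|}\qquad\text{whenever } |h|\le\max\{fm,\,k+f\}. \tag{4}$$

**Lemma 2 (Separation).** *Let $|h|,|h'|\le fm$. If $P(h)<P(h')$, then $P(h)\le(1-\eta)P(h')$. If $P(h)=P(h')$, then $h$ and $h'$ have the same moments in every block.*

*Proof.* If the sizes differ, then by (4) the mass of the larger set is at most $p/\sigma\le\sqrt p\le1-\eta$ times the mass of the smaller set. If the sizes agree, the ratio of the masses is $(1-\eta)^{a(h)-a(h')}$. The exponent is an integer, and it vanishes only when all digits agree. ∎

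### 4.2 The Targets

Our targets have the form $c=F\cup S$. Here $S$ is a uniformly random $k$-subset of one cell $V$, and $F$ is a fixed set of at most $f$ variables outside $V$. We will choose $V$ and $F$ according to the algorithm. The mass $P(S)$ is the same for all $S$, and (4) gives

$$P(c)\ge2\varepsilon,\qquad P(S)\ge p^k/2\ge2p\,\varepsilon\,2^{r/8}. \tag{5}$$

Call $h$ *lucky* if $|h|\le n^{1/4}$ and $|h\cap S|>f$. Note that $fm\le n^{1/4}$.

**Lemma 3 (Lucky Hypotheses).**

1. *If $|h|\le n^{1/4}$ and $h$ is not lucky, then $U(h)\le\eta/4$.*
2. *If $\mathrm{Perf}(h)\ge1-\varepsilon$, then $h$ is lucky.*
3. *Any fixed $h$ is lucky with probability at most $n^{-f/2}$.*

*Proof.* In the first claim, $h$ misses at least $k-f$ variables of $S$, so $U(h)\le p^{k-f}=\eta/4$.

In the second, $\mathrm{err}(h)\le\varepsilon/2$. Then (5) gives $P(h)\ge\varepsilon$, so $|h|\le\log_{1/p}n\le n^{1/4}$. Also $\mathrm{err}(h)<P(c)$, so $U(h)>1/2$ by (1). The first claim now shows that $h$ is lucky.

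For the third, we may assume $|h|\le n^{1/4}$. We have $|V|\ge kn^{3/4}$, so a union bound over the $(f+1)$-subsets of $h$ gives $(n^{1/4}k/|V|)^{f+1}\le n^{-f/2}$. ∎

## 5 Stagnation

Fix a conjunctive algorithm with resources $T$ for $\mathcal D_n^*$. Start it from a representation of a hypothesis $h_0\in\mathcal H$ of mass $P_{\min}$. A run *succeeds* if it reaches performance at least $1-\varepsilon$ and is $r$-conservative up to that moment.

We will choose a *trap* $\mathcal T\subseteq\mathcal H$ that contains $h_0$, does not depend on $S$, and confines conservative runs until a lucky neighbor appears. The *pruned process* generates neighborhoods as the algorithm does, but discards the members outside $\mathcal T$ before estimation and selection. The next lemma accounts for any information that the algorithm could draw from rejected mutations.

**Lemma 4 (Pruning).** *Fix $S$. Let $\mathcal E$ be the event that the algorithm generates a lucky neighbor at a time when all hypotheses of its run so far lie in $\mathcal T$. Then $\Pr[\mathcal E]$ is at most the probability that the pruned process generates a lucky neighbor, discarded or not.*

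*Proof.* Fix a current representation in the trap, a neighborhood with its weights and tolerance, and all the estimates. Discarding members outside the trap does not change whether a remaining member is beneficial or neutral. It only removes competitors, so the probability of selecting any given remaining member does not decrease.

Now average over the estimates and multiply over the generations. Every history of neighborhoods and survivors, with all survivors in the trap, is at least as likely in the pruned process as in the algorithm. Sum over the histories that end at the first neighborhood containing a lucky member. ∎

### 5.1 Hypothesis Classes with Only Small Conjunctions

Suppose that $|h|\le fm$ for all $h\in\mathcal H$. Some block $j$ contains at most $f$ variables of $h_0$. Let $F$ be the set of these variables. Some label $u^*$ does not occur in $F$, and we take $V=V_{j,u^*}$. Thus the whole target lies in block $j$, and $U(h_0)=P(S)$. The trap is

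$$\mathcal T=\{h\in\mathcal H:h\cap V=\emptyset\}.$$

**Lemma 5 (Isolated Plateau).** *Let $h\in\mathcal H$ not be lucky. Either $h\in\mathcal T$ and $\Lambda(h)=\Lambda(h_0)$, or $\Lambda(h)>\Lambda(h_0)+r\varepsilon P_{\min}$.*

*Proof.* By (5), $2(1-\sqrt p)P(S)>r\varepsilon$. We distinguish three cases.

Suppose first that $P(h)\ne P_{\min}$. By Lemmas 2 and 3,

$$\Lambda(h)\ge P_{\min}\frac{1-\eta/2}{1-\eta}\ge P_{\min}(1+\eta/2).$$

Since $\Lambda(h_0)\le P_{\min}$ and $\eta/2\ge2P(S)$, the second alternative holds.

In the remaining cases $P(h)=P_{\min}$. Then $h$ has the same moments as $h_0$, and so it has exactly $|F|$ variables in block $j$.

Suppose that one of these variables is bad. Then $|h\cap c|\le|F|-1$, and (4) gives $P(h\cap c)\ge P(F)/\sqrt p$. Hence $U(h)=P(c)/P(h\cap c)\le\sqrt p\,P(S)$, and

$$\Lambda(h)-\Lambda(h_0)\ge2(1-\sqrt p)P(S)P_{\min}.$$

Again the second alternative holds.

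Finally, suppose that all these variables lie in $F\cup S$. The sum of $(u-u^*)^2$ over their labels is determined by the moments, so it equals the same sum over $F$. Each variable of $S$ contributes zero, and each variable of $F$ contributes a positive amount. Therefore $h$ contains all of $F$, and so it contains nothing else from block $j$. This is the first alternative. ∎

By induction, an $r$-conservative run stays in $\mathcal T$, with $\Lambda(h_i)=\Lambda(h_0)$, until a lucky neighbor is generated. By Lemma 3, success implies the event $\mathcal E$.

The pruned process evaluates only conjunctions that avoid $V$. An example is positive exactly when it satisfies both $F$ and $S$. The event that it satisfies $S$ is independent of the variables outside $V$, and has the same probability for every $S$. The law of the pruned process therefore does not depend on $S$. The process generates at most $T^2$ neighbors, so Lemmas 3 and 4 give

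$$\Pr[\text{success}]\le T^2n^{-f/2}, \tag{6}$$

where the probability includes the choice of $S$.

### 5.2 Hypothesis Classes with a Large Conjunction

Suppose that some member of $\mathcal H$ has more than $fm$ variables, so that $P_{\min}\le p^{fm}$. Take $F=\emptyset$, any cell $V$, and

$$\mathcal T=\{h\in\mathcal H:P(h)\le4Tp^{fm}\}.$$

Since $r\varepsilon\le1$, every hypothesis of an $r$-conservative run satisfies

$$\Lambda(h_i)\le(1+T)P_{\min}\le2Tp^{fm}.$$

A hypothesis $h\notin\mathcal T$ has fewer than $fm$ variables. If it is not lucky, Lemma 3 gives $\Lambda(h)\ge P(h)/2>2Tp^{fm}$. Once more, success implies $\mathcal E$.

The pruned process evaluates a conjunction on an example at most $T^3$ times. Except with probability $4T^4p^{fm}$, it therefore agrees with the process in which all these evaluations return false. The latter process depends on the examples only through their classification by $c$, whose law is the same for all $S$. Hence

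$$\Pr[\text{success}]\le T^2n^{-f/2}+4T^4p^{fm}. \tag{7}$$

## 6 Foundations for Evolvability

We now look for a family of small sets, all of the same size and sum, such that any few variables occur together in one of them. This is in the spirit of the absorbing method [12]. The notation of Sections 4 and 5 is not used here.

### 6.1 Sums with Repetitions

We first allow each summand to be used arbitrarily often. The proof counts disjoint translates, as in Ruzsa's covering argument [13].

**Lemma 6 (Completion with Repetitions).** *Let $B\ge64$ and $3\le J\le B$ be integers, and let $\emptyset\ne Y\subseteq\{0,\dots,B\}$. There are integers $W$ and $\ell$, with $J\le\ell\le20J\log B/\log J$, such that every sequence of $J$ elements of $Y$ extends to a sequence of $\ell$ elements of $Y$ with sum $W$.*

*Proof.* Let $\Gamma$ be the additive monoid generated by the pairs $(1,y)$ with $y\in Y$. Write $|v|$ for the first coordinate of $v\in\Gamma$, and let

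$$\mathrm{Div}(v)=\{u\in\Gamma:v-u\in\Gamma\}.$$

Clearly $|\mathrm{Div}(v)|\le(|v|+1)^2B$.

If $u\in\Gamma\setminus\mathrm{Div}(v)$, then $\mathrm{Div}(v)$ and $u+\mathrm{Div}(v)$ are disjoint. Indeed, $u+w\in\mathrm{Div}(v)$ with $w\in\Gamma$ would give $v-u\in\Gamma$. Both sets lie in $\mathrm{Div}(v+u)$, so $|\mathrm{Div}(v+u)|\ge2|\mathrm{Div}(v)|$.

Let $d=\lceil6\log B/\ln J\rceil$. Then $6\le d\le B$ and $d\le10\log B/\log J$. Start from $v_0=0$. Given $v_i$, put $g_i=\lfloor|v_i|/d\rfloor+1$. If some $u\in\Gamma$ with $|u|=g_i$ lies outside $\mathrm{Div}(v_i)$, set $v_{i+1}=v_i+u$. Otherwise stop.

Each step multiplies $|v_i|+d$ by at most $1+1/d$. Hence $|v_i|+d\le de^{i/d}$ and $g_i\le e^{i/d}$. Consequently

$$2^i\le|\mathrm{Div}(v_i)|\le d^2e^{2i/d}B\le B^3\,2^{i/2},$$

and so $i\le6\log B$. The process thus stops at some $v$ and $g$ with $g\le e^{6\log B/d}\le J$ and $|v|<dg$. Every $u\in\Gamma$ with $|u|=g$ then lies in $\mathrm{Div}(v)$, and in particular $|v|\ge g$.

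Take $(\ell,W)=\lceil J/g\rceil v$, so that $J\le\ell\le2Jd$. Given $J$ elements of $Y$, pad them arbitrarily to form $\lceil J/g\rceil$ groups of $g$, and complete each group to $v$. ∎

### 6.2 Replaceable Sets

A conjunction cannot use a variable twice, so we need a substitute for repetition. Let each variable carry an integer $a_i\in\{0,\dots,M\}$, and fix an integer $K$. A set $A\subseteq V\subseteq[n]$ is *replaceable in $V$* if, for every set $F$ of at most $K$ variables, some $A'\subseteq V\setminus F$ has $|A'|=|A|$ and $a(A')=a(A)$.

**Lemma 7 (Replaceable Supersets).** *Let $D\ge1$ be an integer with $3^D\le K\le M$. There are a set $V\subseteq[n]$ omitting at most $36K^4M^{8/D}$ variables, and integers $1\le g\le3^{D-1}$ and $g\le s\le3g$, with the following property.*

$(*)$ *For all disjoint $G,F\subseteq V$ with $|G|=g$ and $|F|\le K$, some $s$-set $A$ with $G\subseteq A\subseteq V\setminus F$ is replaceable in $V$.*

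The proof reads the entropy increments of a sum of independent variables as mutual information, a device from the study of random walks [10].

*Proof.* Put $E=\lceil17K^2M^{8/D}\rceil$, $g_j=3^{j-1}$ and $s_j=3^j-2^j$. Start with $V=[n]$ and run stages $j=D,D-1,\dots,1$, in this order. Stage $j$ repeats the following step $E$ times. If the current $V$ satisfies $(*)$ for $(g_j,s_j)$, stop. Otherwise choose a violating pair $(G,F)$, record $G$, and delete $G\cup F$ from $V$.

At most $2KDE\le36K^4M^{8/D}$ variables are deleted. It remains to show that the procedure stops. Suppose that it does not. Then each stage records $E$ sets, and all recorded sets are pairwise disjoint.

*A random set.* Define random multisets by $S_0=\emptyset$ and

$$S_j=G_j\uplus S'_{j-1}\uplus S''_{j-1}.$$

The three *parts* on the right are independent. The first is uniform among the sets recorded in stage $j$, and the other two are copies of $S_{j-1}$. Thus $|S_j|=s_j<K$, and $S_j$ consists of $2^j-1\le K$ independently drawn recorded sets. Two estimates follow:

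- $S_j$ has a repeated variable with probability at most $K^2/E$.
- A fixed set of at most $K$ variables meets any given part with probability at most $K^2/E$.

*The sum says little about each part.* Let $H_j$ be the Shannon entropy of $a(S_j)$. We have $H_0=0$ and $H_D\le\log(KM)\le2\log M$. Fix $j$ with $H_j-H_{j-1}\le(2\log M)/D$, and put $z=a(S_j)$. Given any one part $C$, the other two include an independent copy of $S_{j-1}$. Hence $H(z\mid C)\ge H_{j-1}$, and

$$I(C;z)\le(2\log M)/D. \tag{8}$$

*The sum says much about some part.* For an integer $y$, consider the first set $V$ in the procedure such that at most $K$ variables suffice to meet all $s_j$-subsets of $V$ with sum $y$. Let $F_y$ be such a set of variables, and let $F_y=\emptyset$ if there is no such $V$. Since $V$ only shrinks, $F_y$ also works for every later $V$.

Suppose that $S_j$ has no repeated variable. Let $V$ be the current set at the time when $G_j$ was recorded, and let $(G_j,F)$ be the violating pair. The other two parts come from later stages, so $G_j\subseteq S_j\subseteq V\setminus F$. As the pair violates $(*)$, the set $S_j$ is not replaceable in $V$. In other words, at most $K$ variables suffice to meet all $s_j$-subsets of $V$ with sum $z$. Therefore $F_z$ meets $S_j$.

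It follows that some part $C$ meets $F_z$ with probability $\pi\ge(1-K^2/E)/3\ge1/4$. If $C$ and $z$ were independent, this probability would be at most $K^2/E$. The data processing inequality for relative entropy gives

$$I(C;z)\ge\pi\log(E/K^2)-1>(2\log M)/D,$$

which contradicts (8). ∎

### 6.3 Completion without Repetitions

**Theorem 1 (Completion to a Fixed Sum).** *Let $a_1,\dots,a_n\in\{0,\dots,M\}$. Let $M\ge2$, $R\ge9$ and $q\ge1$ be integers such that $K=q+\lceil480R\log M\rceil\le M$. There are a set $X\subseteq[n]$ and integers $L,W\ge0$ with*

$$|X|\le38K^4M^{8/\lfloor\log_9R\rfloor},\qquad L\le\frac{480R\log M}{\log R},$$

*for which the following holds. Whenever $G\subseteq[n]\setminus X$ and $Q\subseteq[n]\setminus G$ satisfy $|G|\le R$ and $|Q|\le q$, there is a set $Z$ with*

$$G\subseteq Z\subseteq[n]\setminus(X\cup Q),\qquad |Z|=L,\qquad a(Z)=W.$$

*Proof.* Apply Lemma 7 with $D=\lfloor\log_9R\rfloor$ to obtain $V$, $g$ and $s$. If $|V|<2K$, take $X=[n]$ and $L=W=0$. Otherwise take $X=[n]\setminus V$.

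Let $Y\subseteq\{0,\dots,M^2\}$ be the set of sums of the $s$-sets that are replaceable in $V$. It is nonempty by $(*)$. Put $J=\lceil R/g\rceil$. Since $g\le\sqrt R/3$, we have $3\sqrt R\le J\le R$ and $gJ\le2R$. Lemma 6 with $B=M^2$ provides $\ell$ and $W$. Set $L=\ell s$. Then

$$L\le3g\cdot\frac{80J\log M}{\log R}\le\frac{480R\log M}{\log R},\qquad q+L\le K.$$

Given $G$ and $Q$, we build pairwise disjoint $s$-sets $A_1,\dots,A_\ell\subseteq V\setminus Q$. At step $i$ the forbidden set is $F=(Q\cap V)\cup A_1\cup\dots\cup A_{i-1}$, which has at most $K$ elements.

For $i\le J$, choose a $g$-subset of $V\setminus F$ that contains as many uncovered elements of $G$ as possible. Use $(*)$ to extend it to a replaceable set $A_i\subseteq V\setminus F$. After $J$ steps, $G$ is covered.

Lemma 6 now extends $a(A_1),\dots,a(A_J)$ by values $y_{J+1},\dots,y_\ell\in Y$ to total $W$. For $i>J$, replaceability provides an $s$-set $A_i\subseteq V\setminus F$ with sum $y_i$. Take $Z=A_1\cup\dots\cup A_\ell$. ∎

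## 7 Convergence

Fix $\alpha\in(0,1/2)$. Implied constants in this section depend only on $\alpha$. Let $0<\varepsilon\le1/2$ and $r\ge2$. Consider a product distribution with marginals in $[\alpha,1-\alpha]$ and spread at most $\gamma=2^r\varepsilon$.

### 7.1 The Algorithm

For a sufficiently large integer constant $b_0$, set

$$b=b_0+\bigl\lceil r+\sqrt{\log(1/\varepsilon)}\bigr\rceil,\qquad M=4^b,\qquad R=\lceil2b/\alpha\rceil,\qquad q=\lceil\alpha^{-1}\ln(8/\varepsilon)\rceil.$$

Every conjunction with at least $q$ variables has mass at most $\varepsilon/8$. We assume $n\ge q$ here and treat smaller $n$ in Section 8.

Let $p_{\max}=\max_ip_i$. Since $0\le\ln(p_{\max}/p_i)\le\gamma/\alpha$, the integers

$$a_i=\Bigl\lfloor\frac{\alpha M}{\gamma}\ln\frac{p_{\max}}{p_i}\Bigr\rfloor$$

lie in $\{0,\dots,M\}$. Theorem 1 applies, because $K=O(b^2)\le M$. It yields $X$, $L$ and $W$ with

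$$L=O(b^2/\log b),\qquad (|X|+1)^R=2^{O(b^2/\log b)}. \tag{9}$$

As $\gamma\le2^b\varepsilon$ and $(1-\alpha)^{-R}\ge e^{2b}$, the choice of $b_0$ also ensures

$$\frac{L\gamma}{\alpha M}\le\frac{\alpha\varepsilon}{8},\qquad \frac{R\gamma}{\alpha}\le\frac{\alpha\varepsilon}{8}(1-\alpha)^{-R}. \tag{10}$$

A *core* is an $L$-subset $Z$ of $[n]\setminus X$ with $a(Z)=W$. The natural logarithms of the masses of any two cores differ by at most $L\gamma/(\alpha M)$.

The class $\mathcal H$ consists of two kinds of hypotheses. A *short* hypothesis is any set of fewer than $q$ variables. A *long* hypothesis is a disjoint union $Z\cup Q$ of a core $Z$ and a set $Q$ of $q$ variables. We fix one such decomposition for each long hypothesis.

An *insertion* is either a single variable or a subset of $X$ with at most $R$ elements, possibly empty. The neighborhood of $h$ contains $h$ and the results of the following mutations.

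- **Shortening.** Form any short hypothesis that is the union of a subset of $h$ and an insertion.
- **Lengthening.** If $h$ is short, form one long hypothesis $h^+\supset h$. To do so, extend $h$ to a $q$-set $Q$ and apply Theorem 1 with $G=\emptyset$.
- **Swapping.** If $h=Z\cup Q$ is long, take any insertion disjoint from $h$ and exchange it for equally many variables of $Q$, in every possible way.
- **Rebalancing.** If $h=Z\cup Q$ is long, take any $G\subseteq Z$ with $|G|<R$ and any variable $i\notin h\cup X$. Replace $Z$ by one core that contains $G\cup\{i\}$ and avoids $Q$.

Thus

$$|N|=O\bigl(2^{L+q}(n+(|X|+1)^R)\bigr). \tag{11}$$

**Lemma 8 (Beneficial Neighbor).** *For every target and every $h\in\mathcal H$ with $\mathrm{Perf}(h)<1-\varepsilon$, some neighbor increases the performance by at least $\Delta=\varepsilon\alpha^{L+q+2}/4$.*

The next three subsections prove the lemma. Throughout, $\mathrm{err}(h)>\varepsilon/2$ and $P(h)\ge\alpha^{L+q}$. We must decrease the error, or equivalently $\Lambda$, by $\Delta/2$.

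### 7.2 Light Target

Suppose that $P(c)<\varepsilon/4$. Every long hypothesis has error less than $\varepsilon/4+\varepsilon/8$. Hence $h$ is short, and lengthening decreases the error by at least $\varepsilon/8$.

In the remaining cases the target is *heavy*, meaning $P(c)\ge\varepsilon/4$. In particular $c$ is short.

### 7.3 Short Hypothesis and Heavy Target

If $c\subseteq h$, then $c$ is a neighbor and we are done. Otherwise choose $i\in c\setminus h$.

Suppose that $\Lambda(h)\le\alpha P(h)$. Then

$$\Lambda(h\cup\{i\})=\Lambda(h)-(1-p_i)P(h)\le\Lambda(h)-\alpha P(h)\le0.$$

Removing bad variables preserves $U$ and does not decrease the mass, so it cannot increase a nonpositive value of $\Lambda$. The short neighbor $(h\cap c)\cup\{i\}$ therefore decreases $\Lambda$ by at least $\alpha P(h)$.

Suppose instead that $\Lambda(h)>\alpha P(h)$. Since $U(h^+)\ge U(h)$ and $P(h^+)\le(1-\alpha)P(h)$, we get $\Lambda(h^+)\le(1-\alpha)\Lambda(h)$. The decrease is at least $\alpha^2P(h)$.

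### 7.4 Long Hypothesis and Heavy Target

Let $h=Z\cup Q$. If $c\setminus h$ is an insertion, then $c$ is a neighbor and we are done. Otherwise one of the following cases occurs. Note that $Q$ has more than $|c\setminus h|$ bad variables, because $|Q|>|c|$.

1. The set $c\setminus h$ lies in $X$ and has more than $R$ elements. Swap $R$ of them for bad variables of $Q$.
2. Some $i\in c\setminus h$ lies outside $X$, and $|Z\cap c|\ge R$. Swap $i$ for a bad variable of $Q$.
3. Some $i\in c\setminus h$ lies outside $X$, and $|Z\cap c|<R$. Rebalance with $G=Z\cap c$ and $i$.

In each case the neighbor $h'$ keeps all good variables of $h$ and gains at least one. So $U(h)\le(1-\alpha)U(h')$.

In the first two cases $h'$ has at least $R$ good variables, which gives $U(h')\ge(\varepsilon/4)(1-\alpha)^{-R}$. Also $|\ln(P(h')/P(h))|\le R\gamma/\alpha$. In the third case $U(h')\ge\varepsilon/4$ and $|\ln(P(h')/P(h))|\le L\gamma/(\alpha M)$.

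By (10), Lemma 1 applies in all three cases. It shows that $\Lambda$ decreases by at least $\alpha\varepsilon P(h)/4$. This completes the proof of Lemma 8. ∎

## 8 Complexity Analysis for Evolution

**Theorem 2 (Lower Bound).** *For every $p\in(0,1)$ there are $r_0,\kappa>0$ with the following property. Let $0<\varepsilon<\gamma\le1$, $r=\log(\gamma/\varepsilon)\ge r_0$ and $n\ge1/\varepsilon$. Consider any conjunctive algorithm with resources $T$ under the product distribution $\mathcal D_n^*$, whose marginals lie in $[p-\gamma,p]$. There are an initial representation and a target of size $O(\log(1/\varepsilon))$ for which the probability of reaching performance $1-\varepsilon$ by an $r$-conservative run is at most*

$$5T^4\,2^{-\kappa r^2/\log r}.$$

*In particular, monotonic evolution with confidence $1/2$ requires $T=2^{\Omega(r^2/\log r)}$.*

*Proof.* By (6) and (7), the probability of success averaged over $S$ is at most $T^2n^{-f/2}+4T^4p^{fm}$. Some $S$ does no better than the average. The bound follows from $n\ge2^r$, $f=\Theta(r)$ and $fm=\Theta(r^2/\log r)$. ∎

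For the upper bound, we pass from a beneficial neighbor to monotonic evolution as in [11].

**Theorem 3 (Upper Bound).** *Fix $\alpha\in(0,1/2)$. Let $0<\varepsilon,\delta\le1/2$ and $r\ge2$. There is*

$$\Phi=(1/\varepsilon)^{O(1)}\,2^{O(r^2/\log r)}$$

*such that the following holds for every product distribution with marginals in $[\alpha,1-\alpha]$ and spread at most $2^r\varepsilon$. Some conjunctive algorithm, depending on the distribution, evolves monotone conjunctions monotonically with error $\varepsilon$ and confidence $1-\delta$. It has no auxiliary memory and a fixed tolerance of at least $1/\Phi$. It uses at most $\Phi$ generations, neighborhoods of size at most $n\Phi$, and samples of size at most $\Phi\log(n/\delta)$.*

*Proof.* Use the algorithm of Section 7. If $n<q$, let every neighborhood consist instead of all $2^n\le2^q$ conjunctions. Then (11) and Lemma 8 hold trivially.

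Run $\tau=\lceil8/\Delta\rceil$ generations with tolerance $\Delta/2$. Give the current hypothesis weight $1-\delta/(2\tau)$, and divide the remaining weight equally among its other neighbors. By Hoeffding's inequality and a union bound, samples of size $O(\Delta^{-2}\log(\tau|N|/\delta))$ make all estimates accurate to $\Delta/8$, with probability at least $1-\delta/2$. Here $|N|$ stands for the bound (11).

When the estimates are accurate, every beneficial mutation gains more than $\Delta/4$. By Lemma 8, Bene is then nonempty whenever the performance is below $1-\varepsilon$. When Bene is empty, the current hypothesis survives except with probability $\delta/(2\tau)$. Hence, with probability at least $1-\delta$, the performance never decreases and reaches $1-\varepsilon$ within $\tau$ generations.

Finally, $q=O(\log(1/\varepsilon))$ and $b^2/\log b=O(r^2/\log r+\log(1/\varepsilon))$. The resource bounds follow from (9), (11) and the value of $\Delta$. ∎

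**Corollary 1.** *Fix $p\in(0,1)$, and let $\varepsilon=1/n$ and $4/n\le\gamma(n)\le p/2$. Consider monotonic evolution by conjunctive algorithms with confidence $1/2$.*

1. *Resources polynomial in $n$ suffice under all product distributions with marginals in $[p-\gamma,p]$ if and only if $\log(\gamma n)=O(\sqrt{\log n\log\log n})$.*
2. *For $\gamma\ge n^{-0.99}$, the worst such distribution requires resources $n^{\Theta(\log n/\log\log n)}$.*

*Proof.* Apply Theorems 2 and 3 with $r=\log(\gamma n)$ and $\alpha=\min\{p/2,1-p\}$. For the first claim, $r^2/\log r=O(\log n)$ is equivalent to $r=O(\sqrt{\log n\log\log n})$. For the second, $r=\Theta(\log n)$. ∎

## 9 Further Remarks

Under binomial distributions, the difficulty addressed in [2] is that useful differences in performance can be very small, and more accurate estimates resolve it. Lemma 5 describes a different obstacle, since it concerns exact performance values. The only way around it is a hypothesis class with larger conjunctions, and Section 5.2 shows that the cost then reappears in the sampling.

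Theorem 2 assumes that hypotheses are monotone conjunctions, that the initial representation is arbitrary, and that runs are conservative. It makes no claim about negated literals, randomized hypotheses, or algorithms that may lose as much as $\varepsilon$ in performance. Some restriction is necessary, because general simulations evolve conjunctions under every fixed distribution [5, 11].

The algorithm of Theorem 3 is nonuniform, in that $X$, $L$, $W$ and the rounded values $a_i$ are built into it. Given these data, dynamic programming for subset sums finds the required cores, and a neighborhood can be generated in time polynomial in $n\Phi$. We have not optimized the polynomial factors.

Two questions remain. One is whether the same resource bound can be combined with the $O(\log(1/\varepsilon))$ generations achieved in [2]. The other is where the threshold lies when the algorithm knows only $p$ and $\gamma$, and not the individual marginals.
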